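# Binding Without a Bottleneck: Local Consensus Removes *Chimeric* States from Congruent Multi-Modal Memories

Claude

*Autonomous unpublished manuscript*

## 1 · THE PROBLEM

### Does Binding Need a Shared Softmax?

Agliari, Barra, Ladiana and Lepre [1] compare two ways of retrieving one of $K$ prototypes from $L$ modalities. With one softmax per modality, different modalities can settle on different prototypes, forming a **chimeric state**. Their Consensus Split-Bank Attention (CSA) prevents this by passing all modalities through a single softmax.

We ask what happens in between. Take $H$ equally weighted heads, **none of which sees more than $r$ modalities**. Can they be forced to agree, and how many are needed?

We answer this for **congruent banks**, which have the same Gram matrix in every modality but are otherwise arbitrary. Banks have diameter at most 1, and $\beta\ge2$ is the inverse temperature.

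| Fan-in $r$ | Cost $Hr$ of excluding chimeras for all congruent banks |
|---|---|
| $r=L$ (CSA) | $L$ |
| any $r<L$ | more than $(L-r)\beta/(2\log e\beta)$ |
| $r=L/q$, with $q$ a fixed prime power and $L=q^n\ge q\beta$ | at most $(2+o(1))(L-r)\beta/\log\beta$ as $\beta\to\infty$ |
| any $r$ with $C\log^3L\le r\le L$ | at most $C\beta L\log^{5/2}L$ |

The last row is the main result: **polylogarithmic fan-in suffices at every temperature**, whatever the number of prototypes. Without congruence, small fan-in can fail for every number of heads (§4C).

**Earlier work.** The energies of [1, 2] bind modalities through terms that involve all of them at once. For bistable networks, synchronization is usually certified by a spectral gap, as in [3]. Here that method needs fan-in of order $\min(\beta,L)$ (§3). Sparse globally synchronizing graphs have been studied for the particular nonlinearity of the Kuramoto model [4, 5].

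Theorems excluding stable patterns for *every* nonlinearity or target are classical in the continuum, on convex domains [6, 7] and on spheres [8, 9]. Discreteness works against them, because lattices pin interfaces [10]. Theorem 3 is a result of this kind for a finite, sparse network.

## 2 · THE PROPOSAL

### Local Consensus Attention

Modality $a$ has a state $z^{(a)}\in\mathbb R^d$ and keys $k^{(a)}_1,\dots,k^{(a)}_K$, which may be the graph-mixed prototypes of [1]. Throughout, $|k^{(a)}_\mu-k^{(a)}_\nu|\le1$.

A **wiring** is a nonnegative $H\times L$ matrix $B=(b_{ha})$ with row sums $1$ and column sums $H/L$. The column condition makes unanimous heads return a key at its true amplitude. The **fan-in** is the largest number of nonzero entries in a row. The update $z\mapsto F(z)$ is

$$S_{h\mu}=\sum_a b_{ha}\langle z^{(a)},k^{(a)}_\mu\rangle,\qquad p_h=\operatorname{softmax}(\beta S_h),\qquad F^{(a)}(z)=\frac LH\sum_{h,\mu} b_{ha}\,p_{h\mu}\,k^{(a)}_\mu .$$

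Decoupled attention is $B=I$. CSA, at inverse temperature $\beta/L$ in the units of [1], is $H=1$. One step costs $O(LKd+HrK)$.

As in other multi-head energy models [11], $F=\mathrm{id}-\nabla\mathcal E_B$, where

$$\mathcal E_B(z)=\frac12\sum_a|z^{(a)}|^2-\frac{L}{H\beta}\sum_h\log\sum_\mu e^{\beta S_{h\mu}} .$$

Convexity of log-sum-exp gives $\mathcal E_B(F(z))\le\mathcal E_B(z)-\frac12|F(z)-z|^2$. Trajectories are bounded and $\mathcal E_B$ is analytic, so each one converges [1, 12].

The descent inequality also gives a **trapping principle**: if $F$ maps a nonempty compact set into its interior, that set contains a local minimum. Indeed, a minimizer over the set must be a fixed point, hence interior.

Call a fixed point **stable** if $\nabla^2\mathcal E_B\succeq0$ there. This includes every local minimum.

> **Definition.** $B$ **binds** at $\beta$ if, for all $K$, all $d$ and all congruent banks, every stable fixed point has $p_1=\dots=p_H$.

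Congruent banks differ by orthogonal maps, so we may take them equal to a single bank $(k_\mu)$. Put

$$\varphi(y)=\beta^{-1}\log\sum_\mu e^{\beta\langle y,k_\mu\rangle},\qquad J=\nabla^2\varphi,\qquad y_h=\sum_ab_{ha}z^{(a)} .$$

Thus $\nabla\varphi$ is the softmax mean of the keys, and $J$ is $\beta$ times their covariance. Stability says that for all vectors $u^{(1)},\dots,u^{(L)}$,

$$\frac1H\sum_h\langle U_h,J(y_h)U_h\rangle\le\frac1L\sum_a|u^{(a)}|^2,\qquad U_h=\sum_ab_{ha}u^{(a)}. \tag{1}$$

Taking all $u^{(a)}$ equal gives

$$\frac1H\sum_hJ(y_h)\preceq I. \tag{2}$$

> **Lemma 1 — What Binding Guarantees.** Suppose $B$ binds at $\beta$.
>
> (i) For congruent banks, $\mathcal E_B$ has exactly the local minima of CSA, and almost every trajectory converges to a fixed point of CSA.
>
> (ii) For every $K$ and $\eta>0$ there is $\varepsilon>0$ with the following property. If the keys have norm at most 1 and the Gram matrices agree entrywise within $\varepsilon$, then $\|p_h-p_{h'}\|_1\le\eta$ for all $h,h'$ at every stable fixed point.

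*Proof.* (i) With $e(y)=\frac12|y|^2-\varphi(y)$,

$$\mathcal E_B=\frac LH\sum_he(y_h)+\frac12\Big(\sum_a|z^{(a)}|^2-\frac LH\sum_h|y_h|^2\Big).$$

The bracket is nonnegative by Jensen's inequality, and vanishes on the diagonal $z^{(1)}=\dots=z^{(L)}$. So a diagonal point is a local minimum exactly when its common value is a local minimum of $e$. This condition does not involve $B$. Binding puts every local minimum on the diagonal.

The kernel $\mathcal N$ of the symmetric matrix $DF(z)$ consists of the directions that shift each score vector $S_h$ by a constant. It does not depend on $z$, so $F$ induces a local diffeomorphism of $\mathcal N^\perp$. For a $C^1$ local diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than 1 form a null set [13]. Hence almost every limit is stable, and therefore diagonal.

(ii) The fixed-point equations and the stability condition involve only the $p_h$ and the Gram matrices, and are closed conditions on them. Counterexamples with $\varepsilon\to0$ would accumulate at a congruent counterexample in $\mathbb R^K$. ∎

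Part (ii) covers suitably scaled Gaussian keys of equal variance, as $d\to\infty$ with $K$ fixed.

## 3 · THEORY

### The Price of Removing the Bottleneck

> **Theorem 1 — Too Few Heads Create a Chimera.** Let $\beta\ge2$, and let $B$ have fan-in at most $r<L$. If
> $$Hr\le\frac{(L-r)\beta}{2\log(e\beta)},$$
> then there are congruent banks with $K=2$, $d=1$ and a chimeric local minimum. At this minimum each head gives weight more than $1-1/\beta$ to one prototype, and both prototypes occur.

*Proof.* Let $b_h$ be the rows of $B$ and put $c_h=b_h-\mathbf 1/L$. Then $\sum_hc_h=0$ and $|c_h|^2\ge1/r-1/L$.

Following Bang [14], choose signs $\sigma_h$ that maximize the length of $X=\sum_h\sigma_hc_h$. Flipping one sign cannot increase it, and $X\perp\mathbf 1$. Therefore

$$\sigma_h\langle b_h,X\rangle=\sigma_h\langle c_h,X\rangle\ge|c_h|^2 .$$

In particular $X\ne0$, so both signs occur.

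Let $t$ be the mean of the signs, and give every modality the keys $k_\pm=(\pm1-t)/2$. If head $h$ outputs $k_{\sigma_h}$, the resulting state is $z^*=LX/(2H)$. It satisfies

$$\sigma_h\langle b_h,z^*\rangle\ge\frac{L-r}{2Hr}\ge\frac{1+\log\beta}{\beta}.$$

On the cube $\|z-z^*\|_\infty\le1/\beta$ we thus have $\beta\sigma_h\langle b_h,z\rangle\ge\log\beta$. So head $h$ gives weight less than $1/\beta$ to $k_{-\sigma_h}$, and $\|F(z)-z^*\|_\infty<1/\beta$. The trapping principle applies. ∎

> **Theorem 2 — Hyperplane Heads Match the Bound.** Let $q$ be a prime power, $L=q^n$, and $D\le(L-1)/(q-1)$ a positive integer with
> $$D\log D>2(1-1/q)\beta .$$
> Then some wiring with $H=qD$ heads and fan-in $L/q$ binds at $\beta$.

For fixed $q$, $L\ge q\beta$ and $r=L/q$, the least possible cost is therefore determined within a factor of four as $\beta\to\infty$:

$$\tfrac12-o(1)\ \le\ \frac{Hr\,\log\beta}{(L-r)\,\beta}\ \le\ 2+o(1).$$

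*Proof.* Identify the modalities with $\mathbb F_q^n$ and choose $D$ pairwise linearly independent linear forms $\xi_i$. Head $(i,c)$ averages uniformly over the hyperplane $\xi_i=c$.

At a fixed point, write $x_{ic}=\nabla\varphi(y_{ic})$ and let $\bar x_i$ be its average over $c$. Then $z^{(a)}=D^{-1}\sum_ix_{i,\xi_i(a)}$. On a hyperplane of one form, every other form is equidistributed. Hence, with $\bar z$ the mean state,

$$y_{ic}=\bar z+(x_{ic}-\bar x_i)/D .$$

So all $y_{ic}$ lie in the ball of radius $\omega/\beta$ about $\bar z$, where $\omega=(1-1/q)\beta/D$.

In this ball every softmax weight is within a factor $e^{\omega}$ of its value at $\bar z$. A variance is a minimal mean square deviation, so $e^{-\omega}J(\bar z)\preceq J(y)\preceq e^\omega J(\bar z)$. At a stable point, (2) then gives $J\preceq e^{2\omega}I$ on the whole ball. Consequently

$$D\,|y_{ic}-y_{ic'}|=|x_{ic}-x_{ic'}|\le e^{2\omega}|y_{ic}-y_{ic'}| .$$

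Since $e^{2\omega}<D$, we get $x_{ic}=\bar x_i$. All the $y_{ic}$ therefore equal $\bar z$. ∎

### Beyond the Spectral Gap

Since $\nabla\varphi$ is $\beta/4$-Lipschitz, the usual contraction argument gives binding when $\beta\lambda_2<4$. Here $\lambda_2$ is the second eigenvalue of $(L/H)B^{\mathsf T}B$. This $L\times L$ matrix has top eigenvalue $1$ and trace at least $L/r$. For $r\le L/2$ it follows that $\lambda_2\ge1/(2r)$, so the criterion requires $r>\beta/8$. The next theorem removes this dependence on temperature.

> **Theorem 3 — Polylogarithmic Fan-In at Every Temperature.** There is an absolute constant $C$ with the following property. For all $L\ge2$, $\beta\ge1$ and $C\log^3L\le r\le L$, some wiring of fan-in at most $r$ binds at $\beta$ and has
> $$Hr\le C\beta L\log^{5/2}L .$$

By Theorem 1, this cost is optimal up to logarithmic factors in $\beta$ and $L$ whenever $r\le L/2$ and $\beta\ge2$.

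**Key idea:** Place the heads on a circle, coupled by a kernel with Fourier coefficients $\lambda(j)$. Slide a chimera along the conformal vector fields $\cos s\,\partial_s$ and $\sin s\,\partial_s$, and add the two second variations. This averaging is the device of Lawson and Simons [8] and Xin [9]. The sum is negative if $\lambda$ is **strictly convex** on $j\ge0$. Second differences of this kind also decide the stability of twisted Kuramoto states [15].

A single smooth local kernel has a spectrum that is concave near zero. A **pyramid of rings**, each coarser than the last, produces a convex spectrum while every head reads only a few modalities from each ring.

> **CORE INSIGHT**
>
> For congruent banks, a chimera can be destabilized by letting its interfaces slide. The **layout** of the heads supplies the force, and its fan-in need not depend on temperature. The **number** of heads must grow almost linearly in $\beta$, because otherwise the interfaces can be pinned.

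## 4A · ARCHITECTURE

### A Pyramid of Rings

**Conventions.** Put $\rho^2=A\log L$ and $\delta=e^{-\rho^2/8}=L^{-A/8}$, where $A$ is a large absolute constant chosen last. In §4A–B, $C$ and $c$ denote absolute constants **independent of $A$**, and $O^*(Y)$ denotes a quantity of size at most $L^CY$. An integral without limits is an average over the circle $\mathbb R/2\pi\mathbb Z$.

Set

$$\ell=1+\log_2L,\qquad\alpha=1-1/\ell,\qquad M=\lfloor r/(51\ell\rho^2)\rfloor .$$

By enlarging the constant in Theorem 3, we may assume that $M/\ell$ exceeds any given absolute constant.

**Rings.** Let $N$ be the largest power of two with $M(2N-1)\le L$. Form $M$ rings of modalities of each size $1,2,4,\dots,N$. Fewer than $2MN$ modalities remain. Cover them by rings of size $N$ and at most one more ring of each smaller size. Each size is now used between $M$ and $3M$ times.

List the sizes as $n_1\le n_2\le\cdots$ and put $T_m=n_1+\dots+n_m$. Ring $m$ receives the width

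$$v_m=v(T_m/L),\qquad\text{where}\quad v(t)=v_0\,t^{-1/\alpha},\quad v_0=6M\rho/L\in[1/L,1].$$

For $1/L\le t\le1$ we have $v_0/t\le v(t)\le2v_0/t$. Also $T_m\le6Mn_m$, and $T_{m-1}\ge Mn_m/2$ when $n_m\ge2$. Therefore

$$n_mv_m\ge\rho\ \text{ for all }m;\qquad n_mv_m\le24\rho\ \text{ and }\ T_m/T_{m-1}\le1+2/M\ \text{ if }n_m\ge2. \tag{3}$$

**Profiles.** Place the modalities of ring $m$ at equally spaced angles $\theta_a$. Define $g_a(s)=G_{v_m}(s-\theta_a)$, where

$$G_v(s)=\frac{\sqrt{2\pi}}v\sum_{l\in\mathbb Z}e^{-(s+2\pi l)^2/2v^2}=\sum_{j\in\mathbb Z}e^{-j^2v^2/2}e^{ijs}.$$

Fix a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Apply it at scale $\rho v_m$ to each Gaussian in the first sum, obtaining $\tilde g_a$. Then normalize within the ring:

$$f_a=n_m\,\tilde g_a\Big/\sum_{a'\in\text{ring }m}\tilde g_{a'} .$$

The Gaussian tail bound gives $\|\tilde g_a-g_a\|_{C^1}=O^*(\delta)$. Summing $g_a$ over its ring leaves only frequencies divisible by $n_m$. By (3), that sum is $n_m+O^*(\delta)$ in $C^1$. Hence, for large $A$,

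$$\sum_af_a=L,\qquad\|f_a-g_a\|_{C^1}=O^*(\delta),\qquad\|f_a\|_{C^1}=O^*(1). \tag{4}$$

For $|\operatorname{Im}s|\le v$, termwise comparison gives $|G_v(s)|+v|G_v'(s)|\le C\,G_{2v}(\operatorname{Re}s)$. The translates of $G_{2v_m}$ over ring $m$ sum to at most $2n_m$. Since $v_m\ge v_0$,

$$g_a(s)=O^*(1),\qquad\frac1L\sum_a|g_a'(s)|\le\frac C{v_0}\qquad\text{for }|\operatorname{Im}s|\le v_0. \tag{5}$$

**Heads.** Let $\tau=cv_0/\beta$ with $c$ small, and let $n=\lceil\rho^2\rceil$. Take $H$ to be the least power of two with $H\ge2\pi n/\tau$, and set

$$s_h=2\pi h/H,\qquad b_{ha}=f_a(s_h)/L .$$

The rows sum to $1$. Since $H\ge L/M\ge N$, every $n_m$ divides $H$. By rotation symmetry the columns in one ring have equal sums, and these equal $H/L$.

By (3), a head reads at most $17\rho^2$ modalities from each of at most $3M\ell$ rings. So the fan-in is at most $r$. Finally $H\le C\rho\beta L/M$, which gives $Hr\le C\rho^3\ell\beta L$, as claimed in Theorem 3.

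### The Spectrum Is Convex

On $(T_{m-1}/L,T_m/L]$, set $\tilde v(t)=v_m$ if $n_m\ge2$, and $\tilde v(t)=v(t)$ if $n_m=1$. Define

$$\lambda(x)=\int_0^1e^{-x^2\tilde v(t)^2}\,dt .$$

Rings of size one have $v(t)\ge v_m\ge\rho$. So for integers $j\neq0$,

$$\Big|\lambda(j)-\sum_m\frac{n_m}Le^{-j^2v_m^2}\Big|\le e^{-\rho^2j^2}, \tag{6}$$

and the difference vanishes at $j=0$.

> **Lemma 2 — Convexity.** With $\kappa=v_0^2/(4\ell)$, every integer $j\ne0$ satisfies
> $$\lambda(j+1)+\lambda(j-1)-2\lambda(j)\ge\kappa\lambda(j).$$

*Proof.* We first show that $\lambda''\ge\kappa\lambda$ on $(0,\infty)$. Put $u_0=xv_0$ and $\psi(u)=u^2(4u^2-2)e^{-u^2}$, so that $x^2\lambda''(x)=\int_0^1\psi(x\tilde v(t))\,dt$.

If $u_0\ge1$, then $x\tilde v\ge1$ everywhere, and $\lambda''\ge2v_0^2\lambda$.

Suppose $u_0<1$. By (3), $e^{-4/M}v\le\tilde v\le v$. With $u=xv(t)$, it follows that $|\psi(x\tilde v)-\psi(u)|\le(C/M)u^2e^{-u^2/8}$. Changing variables from $t$ to $u$ gives

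$$x^2\lambda''(x)\ge\alpha u_0^\alpha\Big(I(u_0)-\frac CM\Big),\qquad I(u_0)=\int_{u_0}^\infty(4u^2-2)e^{-u^2}u^{1/\ell}\,du .$$

On $[0,1]$ the function $I$ first increases and then decreases. Its endpoint values satisfy

$$I(0)=\frac1\ell\,\Gamma\Big(\frac12+\frac1{2\ell}\Big)\ge\frac1\ell,\qquad I(1)\ge\frac2e\ge\frac1\ell .$$

Since $M/\ell$ is large, $\alpha\ge\frac12$ and $u_0^\alpha\ge u_0^2$, we obtain $\lambda''\ge\kappa\ge\kappa\lambda$.

For $x>1$, the second difference at $x$ equals $\int_{-1}^1(1-|t|)\lambda''(x+t)\,dt$. By Jensen's inequality for the convex function $\lambda$, this is at least $\kappa\lambda(x)$. Continuity covers $x=1$, and $\lambda$ is even. ∎

## 4B · GUARANTEES

### Finitely Many Heads Act Like a Continuum

> **Lemma 3 — Local Quadrature.** Let $\Phi$ and $w\ge0$ be continuous on the circle. Suppose that for each real $s_0$ there is a function $\Phi_0$, holomorphic on the disc $|s-s_0|\le\tau$, with $|\Phi_0|\le w(s_0)$ on the disc and $|\Phi-\Phi_0|\le\delta w(s_0)$ at its real points. Then
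> $$\Big|\int\Phi-\frac1H\sum_h\Phi(s_h)\Big|\le6\delta\int w .$$

*Proof.* Let $\phi$ be the $n$-fold convolution of the uniform density on $[-\pi/H,\pi/H]$. It is supported in $[-\tau/2,\tau/2]$, and its Fourier transform has zeros of order $n$ at the nonzero multiples of $H$. By Poisson summation, as in [16], the two probability measures

$$\phi(s-s_0)\,ds\qquad\text{and}\qquad\frac{2\pi}H\sum_{h\in\mathbb Z}\phi(s_h-s_0)\,\mathrm{Dirac}_{s_h}$$

agree on polynomials of degree less than $n$.

On their supports, $\Phi$ is within $(\delta+2^{1-n})w(s_0)\le3\delta w(s_0)$ of the Taylor polynomial of $\Phi_0$ of degree $n-1$. So their integrals of $\Phi$ differ by at most $6\delta w(s_0)$. Average over $s_0$. ∎

We also need a softmax estimate that is uniform in the bank. Fix a real $y_0$ and write $|u|_0^2=\langle u,J(y_0)u\rangle$.

For complex $y$ with $\beta|y-y_0|\le\frac12$, the weight of key $\mu$ is its weight at $y_0$ multiplied by $e^{\epsilon_\mu}$ and renormalized. Here $\epsilon_\mu=\beta\langle y-y_0,k_\mu-\nabla\varphi(y_0)\rangle$ has modulus at most $\frac12$. Hence $\nabla\varphi$ is holomorphic on this ball, and each weight changes by a factor of modulus at most $5$.

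Center the keys at $\nabla\varphi(y_0)$, then apply Cauchy–Schwarz and Cauchy's estimate. For real $u,u'$, and for $y,y'$ within $1/(4\beta)$ of $y_0$, this gives

$$|\langle u,J(y)u'\rangle|\le C|u|_0|u'|_0,\qquad|\langle u,(J(y)-J(y'))u'\rangle|\le C\beta|y-y'|\,|u|_0|u'|_0. \tag{7}$$

### Proof of Theorem 3

Let $z$ be a stable fixed point, with mean $\bar z$. Put $\zeta_a=z^{(a)}-\bar z$ and $\Delta=\max_a|\zeta_a|$. The states lie in the convex hull of the keys, so $\Delta\le1$. We must show that $\Delta=0$.

Interpolate the heads by

$$y(s)=\bar z+\frac1L\sum_af_a(s)\zeta_a,\qquad x(s)=\nabla\varphi(y(s)),\qquad J_s=J(y(s)).$$

Then $x'=J_sy'$. Write $x(s)=\sum_j\hat x_je^{ijs}$.

For each real $s_0$, take $y_0=y(s_0)$ in (7) and define

$$\tilde y(s)=y_0+\frac1L\sum_a\big(g_a(s)-g_a(s_0)\big)\zeta_a .$$

By (5) and the choice of $c$, we have $\beta|\tilde y-y_0|\le\frac18$ on the disc $|s-s_0|\le\tau$. At real points of the disc, (4) shows that $y-\tilde y$ is a combination of the $\zeta_a$ with coefficients $O^*(\delta\tau)$. Since $\beta\tau\le1$, it follows that $\beta|y-\tilde y|=O^*(\delta)$, which is at most $\frac18$ for large $A$.

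**Step 1: bounds that do not involve $\beta$.** Every $s$ is within $\tau$ of its nearest head $s_h$, so (7) gives $J_s\preceq CJ_{s_h}$. By (2),

$$\int J_s\preceq CI. \tag{8}$$

Thus $\int|\langle u,J_s\zeta_a\rangle|\le C|u|\Delta$ by Cauchy–Schwarz. Since $x'=L^{-1}\sum_af_a'J_s\zeta_a$, every bounded scalar function $\chi$ satisfies

$$\int\chi\,x'=O^*(\Delta\|\chi\|_\infty). \tag{9}$$

In particular, $x(s)-\hat x_0=O^*(\Delta)$, and $\hat x_j=O^*(\Delta)$ for $j\ne0$.

**Step 2: stability and stationarity on the circle.** Apply Lemma 3 with

$$\Phi=f_af_{a'}\langle u,J_su'\rangle,\qquad\Phi_0=g_ag_{a'}\langle u,J(\tilde y)u'\rangle,\qquad w=L^C|u|_0|u'|_0 .$$

Its hypotheses follow from (4), (5) and (7), and $\int w=O^*(|u||u'|)$ by (8). Summing over $a,a'$ turns (1) into

$$\int\langle U,J_sU\rangle\le\frac{1+L^C\delta}L\sum_a|u^{(a)}|^2,\qquad U(s)=\frac1L\sum_af_a(s)u^{(a)}. \tag{10}$$

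Next, for a unit vector $u$, apply Lemma 3 with

$$\Phi=f_a\langle u,x-\hat x_0\rangle,\qquad\Phi_0=g_a\langle u,\nabla\varphi(\tilde y)-\hat x_0\rangle,\qquad w=L^C\Big(\Delta+|u|_0\sum_{a'}|\zeta_{a'}|_0\Big).$$

To check its hypotheses, integrate the first bound in (7) along the segments from $y_0$ to $\tilde y$ and from $\tilde y$ to $y$. Both displacements are combinations of the $\zeta_{a'}$, with coefficients $O^*(1)$ and $O^*(\delta)$ respectively. By (8), $\int w=O^*(\Delta)$.

The fixed-point equation reads $z^{(a)}-\hat x_0=H^{-1}\sum_hf_a(s_h)(x(s_h)-\hat x_0)$. Using (4) once more, we obtain

$$z^{(a)}-\hat x_0=X_a+O^*(\delta\Delta),\qquad X_a=\int g_a\,(x-\hat x_0). \tag{11}$$

**Step 3: sliding the state.** For $\chi=\cos$ or $\chi=\sin$, take $u^{(a)}=\int f_a\chi\,x'$. Then

$$\frac1L\sum_a|u^{(a)}|^2=\int\chi\,\langle U,J_sy'\rangle\le\Big(\int\langle U,J_sU\rangle\Big)^{1/2}\Big(\int\chi^2\langle y',x'\rangle\Big)^{1/2}.$$

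By (10), the left side is at most $(1+L^C\delta)\int\chi^2\langle y',x'\rangle$. Adding the two choices of $\chi$ gives

$$\frac1L\sum_a\Big|\int f_ae^{is}x'\Big|^2\le(1+L^C\delta)\int\langle y',x'\rangle=\frac{1+L^C\delta}L\sum_a\Big\langle z^{(a)}-\hat x_0,\int f_a'x'\Big\rangle .$$

The equality uses $\sum_af_a'=0$. Put $Y_a=\int g_a'x'$ and $Z_a=\int g_ae^{is}x'$. By (4), (9) and (11),

$$\frac1L\sum_a\big(|Z_a|^2-\langle X_a,Y_a\rangle\big)\le L^C\delta\Delta^2. \tag{12}$$

**Step 4: Fourier expansion.** For $a$ in ring $m$, write $\gamma_j=e^{-j^2v_m^2/2}$. Then

$$X_a=\sum_{j\ne0}\gamma_j\hat x_je^{ij\theta_a},\qquad Y_a=\sum_jj^2\gamma_j\hat x_je^{ij\theta_a},\qquad Z_a=\sum_jij\,\gamma_{j+1}\hat x_je^{i(j+1)\theta_a}.$$

Averaging an inner product over the ring keeps only pairs of frequencies $j\equiv j'\pmod{n_m}$. If such a pair has $j\ne j'$, then $j^2+j'^2\ge n_m^2/2$, and (3) gives

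$$\gamma_j\gamma_{j'}\le\delta\,e^{-(j^2+j'^2)v_m^2/4}.$$

Since $v_m\ge1/L$ and $\hat x_j=O^*(\Delta)$ for $j\neq0$, these pairs contribute $O^*(\delta\Delta^2)$ in total. The diagonal pairs are evaluated by (6). Up to errors $O^*(\delta\Delta^2)$, we get

$$\frac1L\sum_a|X_a|^2=\sum_{j\ne0}\lambda(j)|\hat x_j|^2,$$

$$\frac1L\sum_a\langle X_a,Y_a\rangle=\sum_jj^2\lambda(j)|\hat x_j|^2,\qquad\frac1L\sum_a|Z_a|^2=\sum_jj^2\lambda(j+1)|\hat x_j|^2 .$$

Because $|\hat x_{-j}|=|\hat x_j|$ and $\lambda$ is even, (12) becomes

$$\frac12\sum_{j\ne0}j^2\big[\lambda(j+1)+\lambda(j-1)-2\lambda(j)\big]|\hat x_j|^2\le L^C\delta\Delta^2 .$$

Lemma 2 and $1/\kappa=O^*(1)$ now give $\sum_a|X_a|^2=O^*(\delta\Delta^2)$. Finally, by (11),

$$\Delta\le2\max_a|z^{(a)}-\hat x_0|\le L^{C-A/16}\,\Delta .$$

Choosing $A>16C$ forces $\Delta=0$. All modalities have the same state, so all heads agree. ∎

## 4C · SCOPE

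### Where the Bottleneck Is Needed

The congruence assumption cannot simply be dropped.

> **Proposition 4 — Unequal Geometries.** Let $B$ have fan-in at most $r\le L/32$, and let $\beta\ge256r$. Whatever the number of heads, there are non-congruent banks with $K=2$, $d=1$ and a local minimum at which two modalities are nearest to different prototypes.

*Proof.* For $a\ne a'$, let $u_{aa'}$ be the sum of $(L/H)b_{ha}$ over the heads with $b_{ha'}>0$ or $b_{ha}<1/(32r)$. Its average over ordered pairs is at most $\frac{r-1}{L-1}+\frac1{32}\le\frac1{16}$. So some pair has $u_{aa'}+u_{a'a}\le\frac18$.

Give these two modalities the keys $\pm\frac12$, and set all other keys to $0$. On the part of $[-1,1]^L$ where $z^{(a)}\ge\frac14$ and $z^{(a')}\le-\frac14$,

$$F^{(a)}(z)\ge\frac12\Big(\frac78\tanh\frac\beta{256r}-\frac18\Big)>\frac14 .$$

Symmetrically $F^{(a')}(z)<-\frac14$, and all coordinates of $F(z)$ lie in $[-\frac12,\frac12]$. The trapping principle applies. ∎

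## 5 · TAKE-HOME

### Conclusions & Future Directions

- **Congruent banks do not need a shared softmax.** Heads of fan-in $O(\log^3L)$ reproduce exactly the local minima of CSA, for every bank and at any prescribed temperature (Theorem 3, Lemma 1).
- **The shared softmax saves heads.** With equally weighted heads and $r\le L/2$, binding multiplies the cost $Hr$ by at least a constant times $\beta/\log\beta$ (Theorem 1). Hyperplane heads attain this order (Theorem 2), and the ring pyramid attains it up to logarithms.
- **The geometry of the banks matters.** When only two modalities distinguish the prototypes, no number of small heads binds every such pair at low temperature (Proposition 4).

These results concern attractors. We do not claim that the basins coincide with those of CSA, and the constant in Theorem 3 is not optimized.

**Future directions:** Whether bounded fan-in can bind at every temperature · Heads of unequal weight · Quantitative tolerance to non-congruent banks · Basins of the ring pyramid.
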